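\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FQ}{\mathbb{F}_Q}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{When Caching Is Worth Its Price under Arbitrary File Popularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches at the users of a shared link reduce the load on the server, but
memory has a price. For the worst-case load, caching is known to stop paying
when the number $N$ of files reaches the order of the square of the number
$K$ of users. We study the expected load, with independent requests from an
arbitrary common popularity distribution and no restriction on the codes.
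Let $\Lambda_m$ be the expected number of distinct files requested among the
$m$ most popular. We show that the critical memory price is asymptotic to
$\max_m(m-\sqrt{m^2-\Lambda_m^2})$ whenever its ratio to the critical price
of conventional caching tends to infinity. We also find it asymptotically
when it is at most $1/4$ and $K\to\infty$, and exactly for uniform
popularity. The scheme is nonlinear: users store the positions of rare
patterns in the files. Its gain does not vanish in large systems. For
$K\le N\le cK$ and cache size $tN/K$, with $c$ and $0<t<1$ fixed and $K$
large, it improves the worst-case load of the Maddah-Ali--Niesen scheme by a
small constant factor. For Zipf popularity with exponent below $1/2$, the
critical database size at price $\alpha$ is asymptotic to $K^2/(2\alpha)$.
For exponents in $(1/2,1)$ and $\alpha\le1/5$, we find its asymptotic value,
which grows faster than $K^2$.
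\end{abstract}

\section{Introduction}
Requests to a content server are concentrated in a few busy hours, and the
link that carries them is lightly used for the rest of the day. Users with
local memory can exploit this. In a placement phase, before any request is
known, each user fills its cache. In a delivery phase, the server learns the
requests and broadcasts what the users still need. Since memory has a price,
the first thing to decide is whether it is worth having any.

Conventional caching stores the most popular content at every user.
Maddah-Ali and Niesen~\cite{man} showed that much more is gained by storing
different parts of the files at different users and coding across their
requests. For the worst-case load with $N$ files and $K\le N$ users, their
scheme is optimal among uncoded placements~\cite{wtp,ymau}. Coding within the
caches can help further. The schemes of~\cite{cfl,tc,gv} do this for
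$N\le K$.

Ajaykrishnan, Prem, Prabhakaran and Vaze~\cite{appv} assigned the cost
$\alpha M+R$ to a system with cache size $M$ and worst-case load $R$. They
proved that the empty cache becomes optimal at $N=\Theta(K^2)$. The later
converse of Yu, Maddah-Ali and Avestimehr~\cite{yma} identifies the constant
as $1/(2\alpha)$. The authors of~\cite{appv} anticipated a similar result for
the expected load when many files are popular. For nonuniform popularity, the
expected load has been approximated up to multiplicative and additive
gaps~\cite{nm,ji,zlw}. Such approximations do not settle the question,
because it concerns a small change in the load. The converse of Wang, Lim and
Gastpar~\cite{wlg} is exact at $M=0$, but its slope there can be too steep by
an unbounded factor.

In this paper we study the critical price $\alpha^*$, below which caching
lowers the expected cost. The popularity distribution and the codes are
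arbitrary. Let $\Lambda_m$ be the expected number of distinct files requested
among the $m$ most popular. We show that
\begin{equation}\label{eq:main}
\alpha^*=(1+o(1))\max_m\Big(m-\sqrt{m^2-\Lambda_m^2}\Big)
\end{equation}
along every sequence of systems in which $\alpha^*$ exceeds the critical
price of conventional caching by a factor tending to infinity. In the same
regime, uncoded placement reaches only $(1+o(1))\max_m\Lambda_m^2/(2m)$. We
also determine $\alpha^*$ asymptotically when $\alpha^*\le1/4$ and
$K\to\infty$, and exactly when popularity is uniform. In the remaining cases
we determine it only within a constant factor.

Both sides of~\eqref{eq:main} need new arguments. The converse orders the
files according to the placement and compares the requests with a random
chain of conditional entropies. The scheme is nonlinear and is built from
pieces whose size does not depend on $K$ or $N$. It therefore also lowers the
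worst-case load of~\cite{man} by a constant fraction, at small cache sizes,
in all large systems with $K\le N\le cK$ for any fixed $c$.

Section~II gives the model. Section~III recalls two known strategies and
introduces the new one. Section~IV contains the lower bound. In Section~V we
obtain the critical price and, for Zipf popularities, the critical database
size. Section~VI lists what remains open. Proofs are in the Appendix.

\section{System Model}
A server holds independent files $W_1,\dots,W_N$, each uniform on $F$ bits,
and reaches $K$ users over an error-free broadcast link. The cache $Z_k$ of
user $k$ is an arbitrary function of the database, of size $MF$ bits. The
requests $d=(d_1,\dots,d_K)$ are independent of each other and of the files,
and each has distribution $p$, where $p_1\ge\dots\ge p_N>0$. The server sends
an arbitrary function $X_d$ of the database, of size $R_dF$ bits. User $k$
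must recover $W_{d_k}$ from $(d,X_d,Z_k)$.

\begin{definition}
The tuple $(M,(R_d)_d)$ is \emph{achievable} if, for every $\varepsilon>0$
and all large $F$, some scheme has cache size at most $M+\varepsilon$ and, for
every $d$, rate at most $R_d+\varepsilon$ and error probability at most
$\varepsilon$. The optimal \emph{expected} and \emph{worst-case} rates are
\[
\bar R^*(M)=\inf\E[R_d],\qquad R^*(M)=\inf\max_dR_d,
\]
where the infima are over achievable tuples with cache size $M$.
\end{definition}

Both functions are convex, by memory sharing. Write $[m]=\{1,\dots,m\}$ and
let $D$ be the set of requested files. Put
\[
q_n=\Pr[n\in D]=1-(1-p_n)^K,\qquad S_m=|D\cap[m]|,\qquad
\Lambda_m=\E[S_m]=\sum_{n\le m}q_n .
\]
Then $\bar R^*(0)=\Lambda_N$. For $0\le\Lambda\le m$, define
\[
\psi(m,\Lambda)=m-\sqrt{m^2-\Lambda^2}
=\frac{\Lambda^2}{m+\sqrt{m^2-\Lambda^2}} .
\]
Logarithms written $\log$ are to base two. Entropies are in units of $F$
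bits, except in the proof of Lemma~\ref{lem:pointer}, where they are in bits.

\section{Caching Strategies}
We compare three strategies by the rate they save per unit of memory when the
caches are small.

\subsection{Conventional Caching}
All users store the same part of file $1$. For $M\le1$ the expected saving is
$q_1M$.

\subsection{Coded Caching}\label{sec:coded}
Apply the placement of~\cite{man} to the $m$ most popular files, with
$M\le m/K$. The delivery of~\cite{ymau} then saves
$\binom{S_m+1}{2}M/m$. For distinct files $a,b$,
\[
(1-1/K)\,q_aq_b\le\Pr[a,b\in D]\le q_aq_b .
\]
The right inequality follows from $1-p_a-p_b\le(1-p_a)(1-p_b)$. For the left
one, condition on the first user who requests $a$, and use
$1-(1-p_b)^{K-1}\ge(1-1/K)q_b$. Hence the best expected saving per unit of
memory lies between $(1-1/K)\alpha_C$ and $\alpha_C$, where
\begin{equation}
\alpha_C\triangleq\max_{m\le N}\frac1m\sum_{n=1}^mq_n(1+\Lambda_{n-1}).
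\end{equation}
This quantity exceeds $\max_m\Lambda_m^2/(2m)$ by an amount between $0$ and
$q_1$. For $N\ge K$ and $M\le N/K$, the worst-case rate of coded caching is
\[
R_C(M)=K-\frac{K(K+1)}{2N}\,M .
\]

\subsection{Pointer Placement}\label{sec:pointer}
Fix integers $1\le\ell\le g\le m\le N$, a large field $\FQ$, and a
Reed--Solomon code of length $g$ and dimension $\ell-1$ (the zero code if
$\ell=1$). Cut the files into blocks, all of which are treated alike. For
each user $k$ and each $g$-subset $G$ of $[m]$, set aside a separate row of
$T$ field symbols in the block of every file in $G$. These rows form a
$g\times T$ array, which we call $(k,G)$. User $k$ stores the position of the
first column of this array that is a codeword, or $0$ if there is none. We
call this number a \emph{pointer}.

In the delivery phase, the server describes a list of candidates for the
requested files. The list is built so that a user's pointers leave a single
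candidate for its own file, although the other files stay ambiguous. The
saving is essentially the logarithm of the list size. Let
$\sigma_\ell(a)=\ell+(\ell+1)+\dots+a$, with $\sigma_\ell(a)=0$ for $a<\ell$.

\begin{lemma}\label{lem:pointer}
For $1\le\ell\le g$ and $0<\epsilon<1$ there is $\eta>0$, depending only on
$(g,\ell,\epsilon)$, with the following property. For all $K$, all
$N\ge m\ge g$ and all $M\le\eta m/K$, the rates
$R_d=|D|-(1-\epsilon)\Gamma(S_m)M$ are achievable, where
\begin{equation}\label{eq:Gamma}
\Gamma(S)=\frac{1}{(g-\ell+1)\binom mg}\sum_{a=0}^g
\binom{S+1}{a+1}\binom{m-S}{g-a}\sigma_\ell(a).
\end{equation}
\end{lemma}

The division of the files by $g$-subsets is taken from
G\'omez-Vilardeb\'o~\cite{gv}, whose slope is the case $\ell=g$, $S=m$. The
lists use the sphere argument of Behrend~\cite{beh}, in the spirit of the
induced matchings of~\cite{ams}. Induced matchings were used in~\cite{std}
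for a different purpose in caching, namely to reduce the file size.

\begin{example}
Let $N=5K/4$ and let all requests be distinct. Coded caching saves
$\frac25(K+1)$ per unit of memory. With $m=N$, $g=5$ and $\ell=2$,
inequality~\eqref{eq:Gamma0} of the Appendix gives
$\Gamma(K)\ge\frac7{16}K+\frac12$. Larger values of $g$ bring this close to
$\psi(N,K)=K/2$.\qed
\end{example}

A bounded $g$ suffices in general. This makes the range of cache sizes a
fixed fraction of $m/K$.

\begin{theorem}\label{thm:ach}
For every $0<\epsilon<1$ there is $\eta>0$, depending on $\epsilon$ only,
such that the following hold for all $K$, $N$ and $p$.
\begin{itemize}
\item[(i)] For $m\le N$ and $M\le\eta m/K$,
\[\bar R^*(M)\le\Lambda_N-(1-\epsilon)\,\psi(m,\Lambda_m)\,M.\]
\item[(ii)] For $N\ge K$ and $M\le\eta N/K$,
\[R^*(M)\le K-(1-\epsilon)\,\psi(N,K)\,M.\]
\end{itemize}
\end{theorem}

The best slope in (i) is
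\begin{equation}
\alpha_P\triangleq\max_{m\le N}\psi(m,\Lambda_m).
\end{equation}

\section{Lower Bound on $\bar R^*(M)$}
We recall a known bound, evaluate it for uniform popularity, and then treat
arbitrary popularity.

\subsection{The Sequential Bound}
Fix a placement. For a set $J$ of files and $j\le K$, let $h_j(J)$ be the
average of $H(Z_{\mathcal K}\mid W_J)$ over all sets $\mathcal K$ of $j$
users. Put $h_j=h_K$ for $j>K$. For $n\notin J$, let
\[
I_j(n|J)=h_j(J)-h_j(J\cup\{n\}),\qquad
\delta(n|J)=\frac{I_{|J|+1}(n|J)}{|J|+1}.
\]
Since the files are independent, $I_j(n|J)$ is the average of
$I(W_n;Z_{\mathcal K},W_J)$. It is therefore nonnegative and nondecreasing in
both $j$ and $J$. Given a total order $\prec$ on the files, let $D_{\prec n}$
be the part of $D$ that precedes $n$, and put
\[
\Psi(D)=\sum_{n\in D}I_{|D_{\prec n}|+1}(n|D_{\prec n}).
\]
The function $\Psi$ is nondecreasing in $D$. The next lemma is
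\cite[Lemma~2]{yma}, averaged over the requests.

\begin{lemma}\label{lem:seq}
Suppose the law of $d$ is invariant under permutations of the users. For
every scheme and every order $\prec$,
\[
\E|D|-\E[R_d]\le\E[\Psi(D)]+o(1),
\]
where $o(1)$ vanishes as $F\to\infty$ and the error probability tends to zero.
\end{lemma}

Suppose the placement is uncoded and a cache holds, on average, a fraction
$\mu_n$ of file $n$. Then $I_j(n|J)\le j\mu_n$. Ordering the files by
decreasing $\mu_n$ and summing by parts gives $\E[\Psi(D)]\le\alpha_CM$. So no
uncoded placement saves more than $\alpha_CM$. For general placements we use
the memory constraint in the following form.

\begin{lemma}\label{lem:chain}
Let $n_1,\dots,n_N$ list all the files, and let
$J_i\subseteq\{n_1,\dots,n_{i-1}\}$ satisfy $|J_1|\le\dots\le|J_N|$. Then
$\sum_i\delta(n_i|J_i)\le M$.
\end{lemma}

\subsection{Uniform Popularity: An Example}
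\begin{example}\label{ex:uniform}
This example follows the argument of~\cite{yma}. Suppose the law of $d$ is
also invariant under permutations of the files. Let $\delta_j$ be the average
of $\delta(n|J)$ over all $n\notin J$ with $|J|=j-1$. Averaging
Lemma~\ref{lem:seq} over all orders bounds the saving by
$\sum_jj\Pr[|D|\ge j]\,\delta_j$.

Let $j_i$ be the smallest maximizer of $\delta_j$ over $j\le i$. Both $j_i$
and $\bar\delta_i=\delta_{j_i}$ are nondecreasing in $i$, and
$\bar\delta_i\ge\delta_i$. Apply Lemma~\ref{lem:chain} to a uniformly random
list, with $J_i$ its first $j_i-1$ files. This gives
$\sum_i\bar\delta_i\le M$. The sequence $\bar\delta$ is a nonnegative
combination of the indicators of the sets $\{\ell,\dots,N\}$. Hence every
achievable tuple satisfies
\begin{equation}\label{eq:uniform}
\E|D|-\E[R_d]\le M\max_{\ell\le N}\frac{\E[\sigma_\ell(|D|)]}{N-\ell+1}.
\end{equation}
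\end{example}

For $K$ distinct requests, \eqref{eq:uniform} is a case of
\cite[Theorem~2]{yma}. Theorem~\ref{thm:ach}(ii) shows that, for large $K$,
this bound on the saving is nearly attained on a fixed fraction of the
interval $[0,N/K]$.

\begin{corollary}\label{cor:peak}
If $N\ge K$, then $R^*(M)\ge K-(1+1/K)\psi(N,K)M$ for all $M$. Moreover, for
every $c\ge1$ there are $\Delta>0$ and $K_0$ such that
\[
R^*(tN/K)\le R_C(tN/K)-\Delta K\min\{t,1-t\}
\]
whenever $K_0\le K\le N\le cK$ and $0\le t\le1$.
\end{corollary}

\subsection{General Lower Bound}
Without symmetry among the files there are two difficulties. A placement can
favor whichever files come late in a given order, so the order must depend on
the placement. Also, the terms of $\Psi$ condition on sets that are biased
toward popular files, and Lemma~\ref{lem:chain} must be applied to sets with
exactly these laws. We overcome both when files are requested independently
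of one another. Passing back to $K$ users costs the factor
\[
c_K\triangleq\min_{\rho\ge1}\frac{\rho^2}{\Pr[\mathrm{Poisson}(\rho K)\ge K]}.
\]
The median of $\mathrm{Poisson}(K)$ is $K$, so $c_K\le2$. The Chernoff bound
with $\rho=1+2\sqrt{(\ln K)/K}$ gives $c_K=1+O(\sqrt{(\ln K)/K})$.

\begin{theorem}\label{thm:conv}
For all $K$, $N$, $p$ and $M\ge0$,
\begin{equation}\label{eq:conv1}
\bar R^*(M)\ge\Lambda_N-c_K\big(\sqrt{\alpha_P}+4\sqrt{q_1}\big)^2M .
\end{equation}
If $c_K\alpha_C\le1/3$, then also
\begin{equation}\label{eq:conv2}
\bar R^*(M)\ge\Lambda_N-c_K\,\alpha_C\,M .
\end{equation}
\end{theorem}

\section{Critical Database Size for Effective Caching}
As in~\cite{appv}, a unit of memory per user costs $\alpha>0$ units of rate.

\begin{definition}
Caching is \emph{effective} at price $\alpha$ if
$\inf_{M\ge0}(\alpha M+\bar R^*(M))<\bar R^*(0)$. Equivalently,
$\alpha<\alpha^*$, where the \emph{critical price} is
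\[
\alpha^*\triangleq\sup_{M>0}\frac{\bar R^*(0)-\bar R^*(M)}{M}.
\]
Given a popularity distribution for each $N$, the \emph{critical database
size} $N(\alpha,K)$ is the least $N_0$ such that caching is ineffective for
all $N\ge N_0$. It is infinite if there is no such $N_0$.
\end{definition}

\begin{theorem}\label{thm:price}
For all $K$, $N$ and $p$,
\begin{equation}\label{eq:price}
\max\{\alpha_P,q_1\}\le\alpha^*\le c_K\big(\sqrt{\alpha_P}+4\sqrt{q_1}\big)^2 .
\end{equation}
Furthermore:
\begin{itemize}
\item[(i)] Along any sequence of systems with $\alpha^*/q_1\to\infty$, we have
$\alpha^*/\alpha_P\to1$.
\item[(ii)] Along any sequence with $K\to\infty$ and $\alpha^*\le1/4$, we have
$\alpha^*/\alpha_C\to1$.
\item[(iii)] If $p$ is uniform, then
$\alpha^*=\max_{\ell\le N}\E[\sigma_\ell(S_N)]/(N-\ell+1)$.
\end{itemize}
\end{theorem}

The bounds~\eqref{eq:price} come from Section~III and
Theorem~\ref{thm:conv}. Under the hypothesis of (i) they force
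$\alpha_P/q_1\to\infty$. Since $\alpha_P\le\max_m\Lambda_m^2/m\le Kq_1$, it
follows that $K\to\infty$ and $c_K\to1$, which proves (i). For (ii),
Section~\ref{sec:coded} gives $(1-1/K)\alpha_C\le\alpha^*\le1/4$,
so~\eqref{eq:conv2} applies for large $K$. Part (iii) follows
from~\eqref{eq:uniform} and Lemma~\ref{lem:pointer} with $g=m=N$, for which
$\Gamma(S)=\sigma_\ell(S)/(N-\ell+1)$.

\begin{example}
Let $p$ be uniform and $N=K\to\infty$. Then $\Lambda_N\sim(1-1/e)K$, and
$\alpha^*/K$ tends to about $0.225$. Under uncoded placement the limit is
about $0.200$.\qed
\end{example}

Now suppose that $K\to\infty$ and $Kp_1\to0$, so that the demand is spread
over many files. Then~\eqref{eq:price} becomes
\begin{equation}\label{eq:sparse}
\alpha^*=(1+o(1))\max_{m\le N}\frac{K^2(p_1+\dots+p_m)^2}{2m}+o(1).
\end{equation}
This confirms the expectation of~\cite{appv} in a precise form. To first
order, caching is effective at a fixed price $\alpha$ exactly when some group
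of files has size below $1/(2\alpha)$ times the square of its expected
audience. For Zipf popularities the square law holds only up to exponent
$1/2$, at least at low prices.

\begin{theorem}\label{thm:zipf}
Let $p_n$ be proportional to $n^{-\gamma}$ on $[N]$. Fix $\gamma$ and
$\alpha>0$, and let $K\to\infty$.
\begin{itemize}
\item[(i)] If $0\le\gamma<1/2$, then $N(\alpha,K)\sim K^2/(2\alpha)$.
\item[(ii)] If $1/2\le\gamma<1$ and $\alpha\le1/5$, then
\[
N(\alpha,K)\sim\left(\frac{(1-\gamma)K}{-\ln(1-\alpha)}\right)^{1/(1-\gamma)}.
\]
\item[(iii)] If $\gamma>1$, then $N(\alpha,K)=\infty$ for all large $K$.
\end{itemize}
\end{theorem}

For comparison, \cite[Theorem~1]{wlg} gives $\alpha^*\le Kq_1$. When
$0<\gamma<1/2$ and $N$ is of order $K^2$, that bound is of order
$K^{2\gamma}$, whereas $\alpha^*$ is bounded.

\section{Discussion}
We have found the critical price of memory to first order, for arbitrary
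popularity and unrestricted codes, in two regimes: when coding gains an
unbounded factor over conventional caching, and when the price is at most
$1/4$ and the users are many. Outside these regimes and the uniform case,
\eqref{eq:price} determines $\alpha^*$ only within a factor of $50$.
Lemma~\ref{lem:pointer} with $g=m$ gives
\[
\alpha^*\ge\max_{\ell\le m\le N}\frac{\E[\sigma_\ell(S_m)]}{m-\ell+1},
\]
and we do not know whether equality always holds.

The constants $\eta$ and $\Delta$ do not depend on the size of the system, but
those given by our proof are extremely small. Pointer placement thus
establishes a limit and is not offered as a practical code. We have not
addressed whether linear codes can attain the same slopes.

\appendix
\section*{Proof of Theorem~\ref{thm:ach}}
For all $a\ge0$ we have $2\sigma_\ell(a)\ge a(a+1)-\ell(\ell-1)$. By
Vandermonde's identity,
\begin{align*}
\sum_a\binom{S+1}{a+1}\binom{m-S}{g-a}a(a+1)&=S(S+1)\binom{m-1}{g-1},\\
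\sum_a\binom{S+1}{a+1}\binom{m-S}{g-a}&\le\binom{m+1}{g+1}\le\frac mg\binom mg .
\end{align*}
Therefore
\begin{equation}\label{eq:Gamma0}
\Gamma(S)\ge\Gamma_0(S)\triangleq
\frac{\frac gmS(S+1)-\frac mg\ell(\ell-1)}{2(g-\ell+1)} .
\end{equation}
Let $0<\Lambda\le m$ and $\psi=\psi(m,\Lambda)$. Then
$\Lambda^2=2m\psi-\psi^2$ and $\psi\le\Lambda$. We choose $\ell$ in two cases.

If $g=m$, take $\ell=\lceil\psi\rceil$ and write $i=\ell-1$. Since
$0<\psi-i\le1$,
\[
2(m-i)\big(\Gamma_0(\Lambda)-\psi\big)=\Lambda-i-(\psi-i)^2\ge0 .
\]

If $g<m$, put $\lambda=\psi/m$ and $\zeta=g^{-1/2}$. Take
$\ell-1=\lfloor(1-\zeta)\lambda g\rfloor$ and write $\lambda'=(\ell-1)/g$.
Replacing $\Lambda(\Lambda+1)$ by $\Lambda^2$ gives
\[
\frac{\Gamma_0(\Lambda)}{m}\ge\lambda-
\frac{(\lambda-\lambda')^2+\lambda'/g}{2(1-\lambda')} .
\]
Here $1-\lambda'\ge\zeta$, $\lambda'/g\le\zeta^2\lambda$, and
$0\le\lambda-\lambda'\le\zeta\lambda+\min\{\lambda,1/g\}\le2\zeta\sqrt\lambda$.
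Hence $\Gamma_0(\Lambda)\ge(1-3\zeta)\psi$.

Take $g=\min\{m,\lceil36/\epsilon^2\rceil\}$. In both cases
$\Gamma_0(\Lambda)\ge(1-\epsilon/2)\psi$. Apply Lemma~\ref{lem:pointer} with
$\epsilon/2$. Only finitely many pairs $(g,\ell)$ occur for a given
$\epsilon$, so one $\eta$ serves for all of them, and we may assume
$\eta\le1/(2g)$.

For (i), take $\Lambda=\Lambda_m$. By convexity,
$\E[\Gamma_0(S_m)]\ge\Gamma_0(\Lambda_m)$. For (ii), take $m=N$ and
$\Lambda=K$. For $S\le K$ we have
$(\Gamma_0(S)-\Gamma_0(S-1))M\le gKM/N\le1$. So the bound
$S-(1-\epsilon/2)\Gamma_0(S)M$ on the rate is largest at $S=K$.\qed

\section*{Proof of Theorem~\ref{thm:conv}}
Fix a placement. Let $D'$ contain each file $n$ independently with
probability $x_n\in(0,1)$. In Steps 1--3 we find an order for which
$\E[\Psi(D')]$ is small. Step 4 returns to $D$.

\emph{Step 1: the order.}
For a set $B$ of files and $n\in B$, let $J=(D'\cap B)\setminus\{n\}$ and
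\[
v(n,B)=\frac{\E[(|J|+1)\,\delta(n|J)]}{1+\sum_{i\in B\setminus\{n\}}x_i}.
\]
Put $x_0=1$. Draw $e$ from $\{0\}\cup(B\setminus\{n\})$, independently of
$J$, with probability proportional to $x_e$. Let $J^+=J\cup\{e\}$ if $e\ne0$,
and $J^+=J$ otherwise. For a fixed file $e$ in a set $A$, independence gives
$\Pr[J\cup\{e\}=A]=\Pr[J=A]/x_e$. Hence $\Pr[J^+=A]$ is proportional to
$(|A|+1)\Pr[J=A]$, and
\begin{equation}\label{eq:bias}
v(n,B)=\E[\delta(n|J^+)].
\end{equation}

Build the order from the end, as in smallest-last ordering~\cite{mb}: among
the set $B$ of files not yet placed, put last a file that minimizes $v(n,B)$.
Until Step 4, rename the files $1,\dots,N$ in this order. Define
\[
Y_n=x_1+\dots+x_n,\quad L_n=x_n(1+Y_{n-1}),\quad
a_n=v(n,[n]),\quad \bar a_n=\max_{b\ge n}a_b .
\]
Then
\begin{equation}\label{eq:greedy}
\E[\Psi(D')]=\sum_nL_na_n,\qquad v(n,[b])\ge a_b\quad(n\le b).
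\end{equation}

\emph{Step 2: a random list.}
Let $r_n=x_n/(1+Y_n)$ and $\kappa_n=(1-x_n)(1-r_n)^2$. We claim that
\begin{equation}\label{eq:budget}
\sum_n\big[(1-\kappa_n)a_n+\kappa_n\bar a_n\big]\le M .
\end{equation}

Mark each file $n$ with probability $r_n$, independently of the other marks
and of $D'$. Let $e_b$ be the last marked file in $[b]$, or $0$ if there is
none. This is weighted reservoir sampling~\cite{chao}. Since
$1-r_n=(1+Y_{n-1})/(1+Y_n)$,
\[
\Pr[e_b=e]=\frac{x_e}{1+Y_b},\qquad0\le e\le b .
\]
Let $J_b^+=((D'\cap[b])\cup\{e_b\})\setminus\{0\}$, with $J_0^+=\emptyset$.
The size of $J_b^+$ is nondecreasing in $b$. Indeed, if $b$ is unmarked then
$J_b^+\supseteq J_{b-1}^+$, and if $b$ is marked then
$|J_b^+|=|D'\cap[b-1]|+1\ge|J_{b-1}^+|$.

For each $n$, fix $b(n)\ge n$ with $a_{b(n)}=\bar a_n$, and toss a further
independent coin that succeeds with probability $1-r_n$. Call $n$
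\emph{deferred} if
\begin{itemize}
\item $n\notin D'$ and $n$ is unmarked, and
\item some file in $\{n+1,\dots,b(n)\}$ is marked, or the coin of $n$ succeeds.
\end{itemize}
Form a list in stages $b=1,\dots,N$. At stage $b$, first append file $b$ with
the set $J_{b-1}^+$, unless $b$ is deferred. Then append every deferred file
$n$ that has $b(n)=b$, with the set $J_b^+$. Every file is listed once. The
members of $J_b^+$ are marked or lie in $D'$, so they are not deferred and
were appended at their own stages. Thus Lemma~\ref{lem:chain} applies to
every realization of the list.

We compute the expected term of file $n$. Write $b=b(n)$. Whether $n$ is
deferred is independent of $J_{n-1}^+$. So, by~\eqref{eq:bias}, the term has
conditional mean $a_n$ when $n$ is not deferred. Next, for every
$e\in\{0,\dots,b\}\setminus\{n\}$,
\[
\Pr[n\text{ is deferred},\ e_b=e]=(1-x_n)(1-r_n)\frac{x_e}{1+Y_b}.
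\]
For $e>n$, the factor $1-r_n$ is the probability that $n$ is unmarked. For
$e<n$, the event $e_b=e$ already excludes marks in $\{n,\dots,b\}$, and the
factor comes from the coin. These events are independent of
$D'\setminus\{n\}$. Hence, given that $n$ is deferred, $J_b^+$ has the law of
$J^+$ in~\eqref{eq:bias} with $B=[b]$. The term then has conditional mean
$v(n,[b])\ge\bar a_n\ge a_n$. Finally, $n$ is deferred with probability
\[
(1-x_n)(1-r_n)\Big(1-\frac{x_n}{1+Y_b}\Big)\ge\kappa_n .
\]
Taking expectations in Lemma~\ref{lem:chain} proves~\eqref{eq:budget}.

\emph{Step 3: summation by parts.}
For $\alpha>0$, put
\[
u_n=\big(L_n-\alpha(1-\kappa_n)\big)^+-\alpha\kappa_n
=\max\{L_n,\alpha(1-\kappa_n)\}-\alpha .
\]
By~\eqref{eq:greedy}, \eqref{eq:budget} and $0\le a_n\le\bar a_n$, we have
$\E[\Psi(D')]-\alpha M\le\sum_nu_n\bar a_n$. The sequence $\bar a_n$ is
nonincreasing. Therefore $\E[\Psi(D')]\le\alpha M$ whenever
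\begin{equation}\label{eq:prefix}
u_1+\dots+u_m\le0\quad\text{for all }m .
\end{equation}
Write $x(A)=\sum_{n\in A}x_n$. With $A$ ranging over nonempty sets of files,
define
\[
\xi=\max_nx_n,\qquad \alpha_P'=\max_A\psi(|A|,x(A)),\qquad
\alpha_C'=\max_A\frac{1}{|A|}\Big(x(A)+\sum_{\{a,b\}\subseteq A}x_ax_b\Big).
\]
We verify~\eqref{eq:prefix} for two choices of $\alpha$.

First let $\alpha_C'\le\alpha\le1/3$. Since $1-\kappa_n\le3x_n$, we have
$\alpha(1-\kappa_n)\le x_n\le L_n$. So $u_n=L_n-\alpha$,
and~\eqref{eq:prefix} follows from the definition of $\alpha_C'$.

Next let $\theta>2$ and
\[
\alpha=\frac{\theta}{\theta-2}\big(\alpha_P'+(\theta+1)\xi\big).
\]
Call $n$ \emph{early} if $1+Y_{n-1}\le\theta$, and \emph{late} otherwise. For
early $n$, $L_n\le\theta\xi\le\alpha$, so $u_n\le0$. Let $Y_n'$ be the sum of
$x_i$ over late $i\le n$. For late $n$,
\[
1+Y_{n-1}\le\theta+1+Y_{n-1}',\qquad 1-\kappa_n\ge x_n,\qquad
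\kappa_n\ge(1-2/\theta)(1-x_n).
\]
Using also $\alpha\ge\alpha_P'+(\theta+1)x_n$, we obtain
\begin{align*}
u_n&\le x_n(\theta+1+Y_{n-1}'-\alpha)^+
-\big(\alpha_P'+(\theta+1)\xi\big)(1-x_n)\\
&\le x_n(Y_{n-1}'-\alpha_P')^+-\alpha_P'(1-x_n).
\end{align*}
Suppose $[m]$ contains $m'$ late files, and write $Y=Y_m'\le m'$. Comparing
the sum with an integral gives
\[
u_1+\dots+u_m\le\tfrac12\big((Y-\alpha_P')^+\big)^2-\alpha_P'(m'-Y).
\]
This is clearly nonpositive if $Y\le\alpha_P'$. Otherwise
$\psi(m',Y)\le\alpha_P'<m'$ gives $Y^2+\alpha_P'^2\le2\alpha_P'm'$, and it is
again nonpositive. So~\eqref{eq:prefix} holds. The choice
$\theta=2+\sqrt{2(\alpha_P'+3\xi)/\xi}$ yields
\begin{equation}\label{eq:indep}
\alpha=\big(\sqrt{\alpha_P'+3\xi}+\sqrt{2\xi}\big)^2
\le\big(\sqrt{\alpha_P'}+4\sqrt\xi\big)^2 .
\end{equation}

\emph{Step 4: $K$ users.}
Restore the original names of the files, and let $\rho$ attain the minimum
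that defines $c_K$. Take an infinite sequence of independent requests. Let
$D$ come from its first $K$ terms and $D'$ from its first $K'$ terms, where
$K'\sim\mathrm{Poisson}(\rho K)$ is independent of the sequence. Then $D'$
has the form assumed above, with $x_n=1-e^{-\rho Kp_n}$. Since $\Psi$ is
nonnegative and nondecreasing,
\begin{equation}\label{eq:poisson}
\E[\Psi(D)]\le\E[\Psi(D')]\big/\Pr[K'\ge K].
\end{equation}

We have $x_n\le1-(1-q_n)^\rho\le\rho q_n$. Hence $\xi\le\rho^2q_1$ and
$\alpha_C'\le\rho^2\alpha_C$. We show that $\alpha_P'\le\rho^2\alpha_P$ as
well. By Jensen's inequality, a set $A$ of size $m$ has
$x(A)/m\le1-(1-\Lambda_m/m)^\rho$. So it suffices to prove
$f(\rho u)\le\rho^2f(u)$ for $f(u)=\psi(1,1-e^{-u})$ and $u>0$. With
$s=1-f(u)\ge e^{-u/2}$, this follows from
\[
\frac{uf'(u)}{f(u)}=\frac{1+s}{s}\cdot\frac{u}{e^u-1}
\le\frac{u}{e^{u/2}-1}\le2 .
\]

Lemma~\ref{lem:seq}, \eqref{eq:indep} and~\eqref{eq:poisson} now
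give~\eqref{eq:conv1}. If $c_K\alpha_C\le1/3$, then $\alpha=\rho^2\alpha_C$
lies in $[\alpha_C',1/3]$, and the first choice in Step~3
gives~\eqref{eq:conv2}.\qed

\section*{Proof of Corollary~\ref{cor:peak} and Theorem~\ref{thm:zipf}}
\noindent\emph{Proof of Corollary~\ref{cor:peak}.}
Apply~\eqref{eq:uniform} to uniformly random distinct requests. Let
$\psi=\psi(N,K)$ and $i=\ell-1<K$. From $K^2=2N\psi-\psi^2$ we get
$K^2-i^2\le2\psi(N-i)$. Hence
\[
\frac{\sigma_\ell(K)}{N-i}=\frac{K^2-i^2+K-i}{2(N-i)}
\le\psi+\frac{K}{2N}\le\Big(1+\frac1K\Big)\psi .
\]

For the second claim, choose $\epsilon$ so that
$\beta=(1-\epsilon)/(1+\sqrt{1-c^{-2}})$ exceeds $1/2$. Take $\eta<1$ from
Theorem~\ref{thm:ach}. At $t=\eta$, the difference $R_C-R^*$ is at least
$\eta(\beta K-(K+1)/2)$, which is at least $\Delta K$ for some $\Delta>0$ and
all large $K$. The difference is concave on $0\le t\le1$ and nonnegative at
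both ends. The claim follows.\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:zipf}.}
Let $H_m=\sum_{n\le m}n^{-\gamma}$. For $\gamma<1$ we have
$H_m\sim m^{1-\gamma}/(1-\gamma)$.

(i) Fix $c>0$. Uniformly over $N\ge cK^2$, we have $Kp_1=K/H_N\to0$ and
$\max_{m\le N}H_m^2/m\sim H_N^2/N$. So~\eqref{eq:sparse} gives
$\alpha^*=K^2/(2N)+o(1)$, uniformly over these $N$. Take $c<1/(2\alpha)$.

(ii) We first show that $\alpha_C=q_1$ when $q_1\le1/5$. Let
$u=-\ln(1-q_1)<0.224$. Then $q_n\le Kp_n\le u/\sqrt n$, and so
$\Lambda_{n-1}\le u(2\sqrt{n-1}-1)$ for $n\ge2$. Thus
\[
q_n(1+\Lambda_{n-1})\le u\Big(\frac{1-u}{\sqrt n}+2u\sqrt{1-\frac1n}\Big)
\le\frac{u(1+u)}{\sqrt2}\le u\Big(1-\frac u2\Big)\le q_1 .
\]
The second inequality holds because the bracket decreases in $n\ge2$ when
$u\le1/3$. Hence $\alpha_C=q_1$, and~\eqref{eq:conv2} gives
$\alpha^*\le c_Kq_1$ for large $K$. We always have $\alpha^*\ge q_1$.

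Let $N_K$ be the value claimed in (ii), and fix $0<\epsilon<1$. The quantity
$q_1=1-(1-1/H_N)^K$ decreases in $N$. It tends to a limit above $\alpha$ at
$N\sim(1-\epsilon)N_K$ and to a limit below $\alpha$ at
$N\sim(1+\epsilon)N_K$. So, for large $K$, caching is effective at the first
size and ineffective from the second size on.

(iii) Fix $m>\alpha$. Since $H_N$ is bounded, $\Lambda_m\to m$ uniformly over
$N\ge m$. For large $K$, therefore, $\alpha^*\ge\psi(m,\Lambda_m)>\alpha$ for
all $N\ge m$.\qed

\section*{Proof of Lemmas}
The lists behind Lemma~\ref{lem:pointer} are supplied by the following
statement.

\begin{lemma}\label{lem:list}
Fix $1\le\ell\le g$ and $\epsilon>0$. There are arbitrarily large powers of
two $Q$ with the following property. Let $\ell\le a\le g$ and let $U$ be an
index set of size $a+1$. Then there is a finite set $\cS$ of tuples
$s=(s_j)_{j\in U}$ in which any $a$ components determine the other one, and
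\[
\log|\cS|\ge(1-\epsilon)\,\sigma_\ell(a)\log Q .
\]
Moreover, let $i\in U$, let $A\subset U$ have size $a$, and let
$C\subset\FQ^A$ be a linear MDS code of dimension $\ell-1$. Then there is a
random family of $\FQ$-valued maps $(\phi_j)_{j\in A}$ such that
$\phi(s)=(\phi_j(s_j))_{j\in A}$ satisfies:
\begin{itemize}
\item[(a)] for each fixed $s\in\cS$, the vector $\phi(s)$ is uniform on
$\FQ^A$;
\item[(b)] in every realization, all $s\in\cS$ with $\phi(s)\in C$ have the
same component $s_i$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof of Lemma~\ref{lem:list}.}
Put $r=a-\ell+1$, and $r_J=(|J|-\ell+1)^+$ for $J\subset U$.

\emph{Step 1: linear relations.}
Choose vectors $v_j\in\mathbb Q^{r+1}$, $j\in U$, of which any $r+1$ are
linearly independent. Write $v\wedge x=vx^{\mathsf T}-xv^{\mathsf T}$, and let
\[
\cL=\Big\{(x_j)_{j\in U}:\ x_j\in v_j^\perp\subset\mathbb Q^{r+1},\
\sum_jv_j\wedge x_j=0\Big\}.
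\]
Then $\dim\cL\ge(a+1)r-\binom{r+1}2=\sigma_\ell(a)$. We need two facts.

First, $x\mapsto x_i$ maps $\cL$ onto $v_i^\perp$. Given $x_i\in v_i^\perp$,
write it as $\sum_jt_jv_j$. For $j\ne i$, let $x_j$ be the orthogonal
projection of $t_jv_i$ onto $v_j^\perp$. The resulting tuple lies in $\cL$.

Second, let $J\subset U$ with $\ell\le|J|\le a$. There is an orthogonal
projection $P_J$ onto an $r_J$-dimensional subspace of $v_i^\perp$ such that,
on $\cL$,
\begin{equation}\label{eq:relation}
P_Jx_i=\sum_{j\in J}G_jx_j
\end{equation}
for some matrices $G_j$. This is trivial if $i\in J$. Otherwise, project onto
the orthogonal complement of $\{v_j:j\notin J\}$, which has dimension
$r+1-(a+1-|J|)=r_J$. Choose a vector $f$ with $f^{\mathsf T}v_i=1$ and
$f^{\mathsf T}v_j=0$ for $j\notin J\cup\{i\}$. For $e$ in the range of $P_J$,
consider the identity $f^{\mathsf T}(\sum_jv_j\wedge x_j)e=0$. Its term $j=i$
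equals $x_i^{\mathsf T}e$, and its terms with $j\notin J\cup\{i\}$ vanish.
This gives~\eqref{eq:relation}. When $|J|=a$ we have $r_J=r$, so
$P_Jx_i=x_i$.

\emph{Step 2: the set $\cS$.}
Fix a basis of $\cL$. Let $L$ be a power of two, and let $x\in\cL$ have
independent coordinates, uniform on $\{1,\dots,L\}$, in this basis. A rational
linear map $\lambda$ of rank $\rho$ on $\cL$ satisfies
\[
\rho\log L\le H(\lambda x)\le\rho\log L+O(1)
\]
as $L\to\infty$. The lower bound holds because some $\rho$ coordinates are
determined by $\lambda x$ and the remaining coordinates. The upper bound
holds because $\lambda x$ is determined by $\rho$ integer linear forms, each
taking $O(L)$ values. Hence there is an integer $c\ge1$, independent of $L$
and valid for all $a\le g$ and all $i$, such that
\[
H(x_i)\le r\log L+c,\qquad H(P_Jx_i)\ge r_J\log L .
\]

Let $\nu$ be a large multiple of $L^{g(g+1)}$. Let $\cS$ consist of all
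sequences $s=(s(1),\dots,s(\nu))$ in which every value of $x$ occurs equally
often. Let $s_j$ be the sequence of $j$-th components.
By~\eqref{eq:relation}, any $a$ of the $s_j$ determine the other one. Set
\[
\log Q=\nu(\log L+2c).
\]
By the usual estimates for type classes~\cite{ct},
$\log|\cS|\ge\nu\sigma_\ell(a)\log L-o(\nu)$. This gives the required size if
we first fix $L$ large and then take $\nu$ large.

\emph{Step 3: tests on single components.}
Draw $y$ uniformly from $\cS$. Say that $s_j$ \emph{passes} if
\[
\sum_{t=1}^\nu s_j(t)\,y_i(t)^{\mathsf T}
=\sum_{t=1}^\nu y_j(t)\,y_i(t)^{\mathsf T}.
\]
Let $J(s)$ be the set of $j\in A$ for which $s_j$ passes. Permutations of the
$\nu$ positions act transitively on $\cS$. So the law $\pi$ of $J(s)$ does not
depend on $s$.

If $s_i=y_i$, then $J(s)=A$, because $s$ is a rearrangement of $y$.
Conversely, suppose $J(s)=J$ with $|J|\ge\ell$. By~\eqref{eq:relation}, and
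with inner products summed over $t$,
\[
\langle P_Js_i,P_Jy_i\rangle=\sum_{j\in J}\langle G_js_j,P_Jy_i\rangle
=\sum_{j\in J}\langle G_jy_j,P_Jy_i\rangle=\|P_Jy_i\|^2 .
\]
The sequences $P_Js_i$ and $P_Jy_i$ are rearrangements of each other, so they
have equal norms. Hence $P_Js_i=P_Jy_i$. In particular, $J(s)=A$ if and only
if $s_i=y_i$.

Both $y_i$ and $P_Jy_i$ are uniform on type classes. Since $r_J\le r-1$ for
proper subsets $J$ of $A$, it follows that
\[
\pi(A)Q^r\ge2^{\nu(2r-1)c},\qquad
\pi(J)Q^{r_J}\le2^{\nu(2r-2)c+o(\nu)}\quad(J\ne A).
\]
The second bound is trivial when $r_J=0$. Thus, for large $\nu$,
\begin{equation}\label{eq:dominate}
2\sum_{J\ne A}\pi(J)Q^{r_J}\le\pi(A)Q^r .
\end{equation}

\emph{Step 4: the maps.}
Call $b\in\FQ^A$ \emph{good} if, for every nonempty $I\subseteq A$, the vector
that equals $b$ on $I$ and is zero elsewhere lies outside $C$. The code $C$
has no word of weight one, so each $I$ rules out at most a fraction $1/Q$ of
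all $b$. For $Q\ge2^{a+1}$, at least half of all vectors are good. Draw a
uniform good $b$ and a uniform $u\in C$, independently of each other and of
$y$. Define
\[
\phi_j^0(s_j)=\begin{cases}u_j&\text{if $s_j$ passes},\\
u_j+b_j&\text{otherwise}.\end{cases}
\]
Then $\phi^0(s)\in C$ if and only if $J(s)=A$, so $\phi^0$ satisfies (b).

The law $\mu$ of $\phi^0(s)$ does not depend on $s$. For $z\in C$, we have
$\mu(z)=\pi(A)Q^{-(\ell-1)}=\pi(A)Q^{r-a}$. For $z\notin C$, the MDS property
and~\eqref{eq:dominate} give
\[
\mu(z)\le\sum_{J\ne A}\pi(J)\,Q^{-\min\{|J|,\ell-1\}}\cdot2Q^{-(a-|J|)}
\le\pi(A)Q^{r-a}.
\]
Let $\theta=1/(\pi(A)Q^r)<1$. Then $\mu'=(Q^{-a}-\theta\mu)/(1-\theta)$ is a
probability distribution that vanishes on $C$. With probability $\theta$, take
$\phi=\phi^0$. Otherwise draw $z$ from $\mu'$ and let each $\phi_j$ be the
constant $z_j$. The mixture satisfies (a). It also satisfies (b), since in the
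second case no $s$ has $\phi(s)\in C$.\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:pointer}.}
Choose an integer $\tau$ with $2(g+1)e^{-\tau}\le\epsilon/3$, and set
$T=\tau Q^{g-\ell+1}$. Take $Q\ge g$ from Lemma~\ref{lem:list}, applied with
$\epsilon/3$, so large that
\begin{equation}\label{eq:T}
(g-\ell+1)\log Q\ge(1-\epsilon/3)\log(T+1).
\end{equation}
These choices depend only on $(g,\ell,\epsilon)$.

\emph{Placement.}
Use the placement of Section~\ref{sec:pointer}. A block of a file has
$F_0=K\binom{m-1}{g-1}T\log Q$ bits, and files outside $[m]$ are cut into
blocks of the same length. Let $w=(w_1,\dots,w_N)$ be one block of the
database, and let $z_k$ be the pointers of user $k$ for this block. The cache
size is
\[
M_0=\frac{\binom mg\log(T+1)}{F_0}=\frac{\eta m}{K},\qquad
\eta=\frac{\log(T+1)}{gT\log Q}.
\]
It suffices to treat $M=M_0$. Smaller caches follow by memory sharing with the
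empty cache.

\emph{Delivery through an auxiliary variable.}
Fix $d$. For any finite random variable $V$ jointly distributed with $w$, the
rate
\begin{equation}\label{eq:single}
\frac1{F_0}\Big(I(V;w)+\sum_{n\in D}\ \max_{k:\,d_k=n}H(w_n\mid V,z_k)\Big)
\end{equation}
is achievable. This is standard covering and binning~\cite{egk}; see
\cite{wlg2} for its use in caching. Over many blocks, the server sends the
index of a $V$-sequence that is jointly typical with the database. Since $z_k$
is a function of $w$, this sequence is also jointly typical with each file and
cache. The server then sends one random bin index for each requested file. At
any rate above the stated maximum, every user who wants the file can identify
it with vanishing error probability.

\emph{Clusters.}
A \emph{cluster} is a pair $(U,E)$ with
\[
U\subseteq(D\cap[m])\cup\{0\},\quad E\subseteq[m]\setminus D,\quad
|U|=a+1,\quad|E|=g-a
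\]
for some $\ell\le a\le g$. Here $0$ is a dummy index. There are
$\binom{S_m+1}{a+1}\binom{m-S_m}{g-a}$ clusters with a given $a$. For
$i\in U\setminus\{0\}$, put $A_i=U\setminus\{0\}$ if $0\in U$, and
$A_i=U\setminus\{i\}$ otherwise. For every user $k$ with $d_k=i$, assign the
array $(k,A_i\cup E)$ to the cluster.

No array $(k,G)$ is assigned twice. Indeed, $E$ must be $G\setminus D$, and
$U$ must be $(G\cap D)\cup\{0\}$ if $d_k\in G$ and $(G\cap D)\cup\{d_k\}$
otherwise.

\emph{The joint law of $V$ and $w$.}
All draws below are independent. For each cluster, draw $s$ uniformly from its
set $\cS$. For each array $(k,A_i\cup E)$ of the cluster, where $i=d_k$, and
for each of its $T$ columns, draw a family $\phi$ from Lemma~\ref{lem:list}.
Use the index $i$, the set $A_i$, and the Reed--Solomon code restricted to the
rows $A_i$. Fill the rows $A_i$ of that column with $\phi(s)$. Fill all other
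symbols of $w$ uniformly.

Let $\mathbf s$ collect the tuples $s$ of all clusters. By property (a), $w$
is uniform given $\mathbf s$, so $w$ has the correct law. Let $V$ consist of
all the families $\phi$, together with those symbols of requested files that
were not filled by a cluster. Then $V$ is independent of $\mathbf s$, and the
unrequested files are independent of $(V,\mathbf s,w_D)$.

\emph{The rate.}
Consider a cluster and a user $k$ with $d_k=i\in U$. If the pointer of its
array in this cluster is nonzero, it names a column whose family $\phi$ maps
the true $s$ into the restricted code. By property (b), this pointer and $V$
determine $s_i$. The pointer is zero with probability
$(1-Q^{-(g-\ell+1)})^T\le e^{-\tau}$. Hence
\[
H(s_i\mid V,z_k)\le e^{-\tau}\log|\cS| .
\]
The block $w_n$ of a requested file is a function of $V$ and of the components
$s_n$ of the clusters with $n\in U$. A cluster has at most $g+1$ indices.
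Therefore the sum in~\eqref{eq:single} is at most
$(g+1)e^{-\tau}H(\mathbf s)$.

Similarly, $H(\mathbf s\mid V,w)\le(g+1)e^{-\tau}H(\mathbf s)$. Here we use
that $w$ determines all pointers and that a dummy component is determined by
the other components. By the independence noted above,
\[
H(w_D\mid V)\ge I(\mathbf s;w_D\mid V)=I(\mathbf s;w\mid V)
\ge\big(1-(g+1)e^{-\tau}\big)H(\mathbf s),
\]
and $I(V;w)=|D|F_0-H(w_D\mid V)$. So~\eqref{eq:single} is at most
$|D|-(1-\epsilon/3)H(\mathbf s)/F_0$. Finally, counting the clusters and
using~\eqref{eq:Gamma} and~\eqref{eq:T},
\[
H(\mathbf s)\ge(1-\epsilon/3)\,\Gamma(S_m)\,(g-\ell+1)\binom mg\log Q
\ge(1-\epsilon/3)^2\,\Gamma(S_m)\,M_0F_0 .
\]
Since $(1-\epsilon/3)^3\ge1-\epsilon$, the lemma follows.\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:seq}.}
Let $n_1\prec\dots\prec n_S$ be the requested files. Let $k_j$ be a uniformly
chosen user among those who request $n_j$. By the chain rule and Fano's
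inequality,
\begin{align*}
R_d&\ge\sum_{j=1}^SI(X_d;W_{n_j}\mid Z_{k_1},\dots,Z_{k_j},
W_{n_1},\dots,W_{n_{j-1}})\\
&\ge S-\sum_{j=1}^SI(W_{n_j};Z_{k_1},\dots,Z_{k_j}\mid
W_{n_1},\dots,W_{n_{j-1}})-o(1).
\end{align*}
Given $D$, the tuple $(k_1,\dots,k_S)$ is uniform over tuples of distinct
users. So the last sum has conditional mean $\Psi(D)$.\qed

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:chain}.}
Let $j_i=|J_i|+1$, $j_{N+1}=j_N$ and $B_i=\{n_1,\dots,n_i\}$. By Han's
inequality~\cite{ct}, $h_j(B)/j$ is nonincreasing in $j$ for every $B$. Hence
\[
\delta(n_i|J_i)\le\frac{I_{j_i}(n_i|B_{i-1})}{j_i}
\le\frac{h_{j_i}(B_{i-1})}{j_i}-\frac{h_{j_{i+1}}(B_i)}{j_{i+1}} .
\]
The sum telescopes and is at most $h_1(\emptyset)\le M$.\qed

\end{document}
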